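# Definitional Semantics for Terminological Cycles: The Limits of Decidable Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchheit, Donini and Schaerf proved that reasoning with terminological cycles in $\mathcal{ALCNR}$ is decidable under descriptive semantics, and left open whether such cycles admit a definitional semantics. We call a terminology *total* if it has a fixpoint on every finite base interpretation. We call a semantics *definitional* if, for total terminologies, it selects one fixpoint on each such interpretation and classifies every object by looking only at what is reachable from it. We determine when such a semantics exists and when it can be decidable. First, none exists for $\mathcal{ALCN}$ or $\mathcal{ALCR}$. Second, one exists for $\mathcal{ALC}$, and for $\mathcal{ALCNR}$ if cycles are guarded by quantifiers, but in both cases *every* such semantics makes knowledge base satisfiability undecidable. Third, guarded $\mathcal{ALCR}$ has a decidable definitional semantics over finite interpretations, and totality in this class is NEXPTIME-complete. The third result rests on a fixpoint theorem for finite algebras with a semilattice operation, in which the liar paradox is the only obstruction.

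## 1. Introduction

A terminology is meant to define concepts. Once the primitive concepts and the roles are given, an acyclic terminology determines the instances of every other name. A cyclic terminology is instead a system of equations, which may have many solutions or none. Descriptive semantics accepts all solutions, and so treats definitions as constraints. Least and greatest fixpoint semantics select one solution, but they rely on monotonicity (Nebel, 1991).

Buchheit, Donini and Schaerf (1993) proved that the standard inference problems for $\mathcal{ALCNR}$ are decidable in the presence of arbitrary cycles. They adopted descriptive semantics because complement destroys monotonicity. In their Section 2.2 they left open whether some definitional semantics suits cyclic definitions in expressive languages. Later work handled monotone definitions, or proposed particular semantics that allow several solutions or undefined values (see Section 5).

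In this paper we ask whether their decidability theorem can be extended to *any* definitional semantics. Their question is informal, so we make it precise by two requirements.

1. *Selection*: if the equations are solvable on every finite base interpretation, the semantics selects one solution on each.
2. *Locality*: whether an object belongs to a defined concept depends only on the isomorphism type of the part of the base interpretation reachable from it.

Acyclic definitions meet both requirements, as do least and greatest fixpoints of monotone ones. We do not require the selection to be minimal, definable or computable.

The answer depends on the constructors, and on whether cycles are *guarded*, that is, pass through a quantifier. The following table states whether a definitional semantics exists, and whether knowledge base satisfiability under it can be decidable.

| | arbitrary cycles | guarded cycles |
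|---|---|---|
| $\mathcal{ALC}$ | exists, never decidable | a decidable one exists |
| $\mathcal{ALCR}$ | does not exist | a decidable one exists |
| $\mathcal{ALCN}$ | does not exist | exists, never decidable |
| $\mathcal{ALCNR}$ | does not exist | exists, never decidable |

The positive statements concern finite interpretations. The negative ones also hold for semantics that cover infinite interpretations. In the guarded case, the single number restriction $(\le 1\,L)$ is enough for undecidability. Without number restrictions, we can even decide whether a guarded terminology is solvable on all finite base interpretations, and this problem is NEXPTIME-complete.

The paper is organized as follows. Section 2 gives the definitions. Section 3 settles existence and proves the undecidability results. Section 4 proves the fixpoint theorem and applies it to guarded $\mathcal{ALCR}$. Section 5 compares our results with previous work, and Section 6 discusses their scope.

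## 2. Preliminaries

In this section we recall concept languages and terminologies, and then define the semantics we study.

### 2.1 Concept Languages and Terminologies

$\mathcal{ALC}$-concepts are built from concept names, $\top$ and $\bot$ by $\sqcap$, $\sqcup$, $\neg$, $\exists R.C$ and $\forall R.C$, where $R$ is a role name. The letter $\mathcal N$ adds the number restrictions $(\ge n\,R)$ and $(\le n\,R)$. The letter $\mathcal R$ allows $R$ to be a conjunction of role names. Interpretations are as usual. We write $C\to D$ for $\neg C\sqcup D$, and treat $\forall R.C$ as an abbreviation for $\neg\exists R.\neg C$. An *ABox* is a finite set of assertions $C(a)$ and $R(a,b)$.

A *terminology* $\mathcal T$ is a finite set of definitions $A\doteq D$, at most one for each concept name $A$. These names are *defined*, and the other concept names of $\mathcal T$ are *primitive*. We call $\mathcal T$ *guarded* if its defined names can be ordered so that every defined name occurring outside all quantifiers in the definition of $A$ precedes $A$.

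A *base interpretation* $\mathcal J$ interprets the primitive names and the role names of $\mathcal T$. A *fixpoint* on $\mathcal J$ is an extension of $\mathcal J$ to the defined names that satisfies every definition. We call $\mathcal T$ *total* if it has a fixpoint on every finite base interpretation. It is *strongly total* if it also has one on every infinite base interpretation.

**Example 2.1** The definition $\mathtt{Win}\doteq\exists\mathtt{MOVE}.\neg\mathtt{Win}$ is not total, since it has no fixpoint on a loop. Consider instead
$$\mathtt{Win}\doteq\exists\mathtt{MOVE}.(\neg\mathtt{Win}\sqcap\neg\mathtt{Draw}),\qquad \mathtt{Draw}\doteq\neg\mathtt{Win}\sqcap\exists\mathtt{MOVE}.\mathtt{Draw}.$$
This terminology is guarded and not monotone. It is total: the won and the drawn positions of the game on the $\mathtt{MOVE}$-graph form a fixpoint. □

### 2.2 Definitional Semantics

A *closed part* of $\mathcal J$ is its restriction to a nonempty set closed under role successors. A fixpoint restricts to a fixpoint on every closed part. The *type* of an element $d$ is the isomorphism type of the least closed part containing $d$, with $d$ marked. We write $d\approx d'$ if $d$ and $d'$ have the same type.

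A *selector* for $\mathcal T$ assigns a fixpoint $s(\mathcal J)$ to every finite base interpretation $\mathcal J$, in such a way that the defined names of an element depend only on its type. In particular, $s(\mathcal J)$ restricted to a closed part is the fixpoint selected for that part. A *definitional semantics* for a class of terminologies assigns a selector to every total member of the class.

Let $s$ be the selector assigned to $\mathcal T$. A *selected model* of the knowledge base $\langle\mathcal T,\mathcal A\rangle$ is a finite model of the ABox $\mathcal A$ whose restriction to the names of $\mathcal T$ has the form $s(\mathcal J)$. The semantics is *decidable* if an algorithm determines whether a selected model exists, given a total $\mathcal T$ in the class and an ABox in the same concept language. The algorithm may behave arbitrarily on terminologies that are not total.

Selected fixpoints are closed under disjoint union. Hence concept satisfiability, subsumption and instance checking reduce to this problem in the usual way.

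## 3. Impossibility Results

In Subsection 3.1 we determine which classes have a definitional semantics. In Subsection 3.2 we show that in some of them no such semantics is decidable.

We use one construction throughout. Let $C$ be a concept, some of whose concept names are declared *free*. We say that $C$ is *enforceable* on an interpretation of the remaining names if some valuation of the free names makes $C$ hold at every element. With $Z$ a new name, put
$$\Phi(C)=\{X\doteq X\mid X\text{ free}\}\cup\{Z\doteq\neg C\sqcap\neg Z\}.$$
The fixpoints of $\Phi(C)$ are exactly the valuations that make $C$ hold everywhere, with $Z$ empty.

We also use the following *coloring fact*. If $\varphi$ is a partial function on a set and $\varphi(d)\ne d$ wherever it is defined, then the set has a 3-coloring in which $d$ and $\varphi(d)$ always differ. Indeed, every component of the graph of $\varphi$ contains at most one cycle.

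### 3.1 Existence of selectors

**Theorem 3.1 (Nonexistence)** *Both $\mathcal{ALCN}$ and $\mathcal{ALCR}$ have a strongly total terminology without a selector.*

*Proof.* Let $X_1,X_2,X_3$ be free, and put
$$C_1=(\ge 2\,P)\to\textstyle\bigsqcup_i(X_i\sqcap\exists P.\neg X_i),$$
$$C_2=(\exists P.\top\sqcap\exists Q.\top\sqcap\forall(P\sqcap Q).\bot)\to\textstyle\bigsqcup_i\big(X_i\sqcap(\exists P.\neg X_i\sqcup\exists Q.\neg X_i)\big).$$
An element satisfying either premise has two successors, and hence a successor other than itself. By the coloring fact, $\Phi(C_1)$ and $\Phi(C_2)$ are strongly total.

Now take a domain with two elements. For $C_1$, let $P$ be the full relation. For $C_2$, let $P$ be the identity and let $Q$ exchange the elements. In both cases the elements have the same type, so a selector makes each $X_i$ empty or full. Then the premise holds and the conclusion fails. □

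**Theorem 3.2 (Existence)** *Every total $\mathcal{ALC}$-terminology, and every total guarded $\mathcal{ALCNR}$-terminology, has a selector.*

*Proof.* A selector amounts to a map from types to sets of defined names. Each finite $\mathcal J$ imposes a condition on finitely many values of this map, and the conditions of finitely many interpretations are those of their disjoint union. By propositional compactness, it suffices to find on each finite $\mathcal J$ a fixpoint whose defined names are unions of $\approx$-classes.

For $\mathcal{ALC}$, form the quotient of $\mathcal J$ by $\approx$. It has a $P$-edge from $[d]$ to $[e]$ if $d$ has a $P$-successor in $[e]$, a condition that does not depend on the choice of $d$. Take a fixpoint on the quotient and pull it back. The quotient map then preserves all $\mathcal{ALC}$-concepts, so we obtain the required fixpoint.

For guarded $\mathcal{ALCNR}$, choose a representative in each class. Obtain $\mathcal J'$ from $\mathcal J$ by replacing the outgoing edges of every element with those of its representative. Let $\mathcal I'$ be a fixpoint on $\mathcal J'$. Equivalent elements now have the same primitive names and the same outgoing edges. They therefore agree on all quantified concepts and number restrictions and, by guardedness, on all defined names. So the extension of every concept in $\mathcal I'$ is a union of classes.

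Let $\mathcal I$ extend $\mathcal J$ by the defined names of $\mathcal I'$. In $\mathcal J$, the successors of an element correspond to those of its representative by a bijection that preserves roles and classes. Induction on $C$ gives $C^{\mathcal I}=C^{\mathcal I'}$, so $\mathcal I$ is a fixpoint. □

### 3.2 Undecidability of every definitional semantics

A *tiling system* consists of a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, and tiles $t_0,t_1$. A *rectangle tiling* is a map $\{0,\dots,m\}\times\{0,\dots,n\}\to\Theta$ that respects $H$ horizontally and $V$ vertically, with $t_0$ at $(0,0)$ and $t_1$ at $(m,n)$. We use the standard encoding of computations by tilings (see van Emde Boas, 1997). From a Turing machine and a halting state, it produces a tiling system that has a rectangle tiling if and only if the machine reaches that state from the empty tape.

**Lemma 3.3 (Tiling)** *From a tiling system one can compute an $\mathcal{ALC}$-concept $C$ with free names such that:*

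1. *If there is no rectangle tiling, $C$ is enforceable on every interpretation.*
2. *Otherwise, there is a finite interpretation on which $C$ is not enforceable.*

*Proof.* We use names $B_t$ for $t\in\Theta$, roles $E,N,G$, and free names $X_1,X_2,X_3,Y$. Let $\mathit{Loc}$ be the conjunction of the following:

- (L1) a concept stating that exactly one $B_t$ holds;
- (L2) $B_t\to\big(\forall E.\bigsqcup_{(t,t')\in H}B_{t'}\ \sqcap\ \forall N.\bigsqcup_{(t,t')\in V}B_{t'}\big)$, for each $t$;
- (L3) $(\exists N.\top\to\forall E.\exists N.\top)\sqcap(\forall N.\bot\to\forall E.\forall N.\bot)$, and the same with $E$ and $N$ exchanged;
- (L4) $(\forall E.\bot\sqcap\forall N.\bot)\to B_{t_1}$;
- (L5) $\forall E.\forall N.\exists G.\top$.

Put
$$\mathit{Err}=\neg\mathit{Loc}\sqcup\textstyle\bigsqcup_i\big(X_i\sqcap(\exists E.\exists N.\exists G.\neg X_i\sqcup\exists G.\exists N.\exists E.\neg X_i)\big),$$
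$$C=(B_{t_0}\to Y)\sqcap\big(Y\to(\mathit{Err}\sqcup\exists E.Y\sqcup\exists N.Y)\big).$$
A *forward path* is a path along $E$- and $N$-edges.

1\. Call $d$ *defective* if it violates $\mathit{Loc}$, or if some $ENG$-path or $GNE$-path from $d$ ends at another element. By the coloring fact, we can choose the $X_i$ so that every defective element satisfies $\mathit{Err}$. Let $Y$ consist of the elements that start an infinite forward path, or a possibly empty forward path to a defective element. Then the second conjunct of $C$ holds everywhere.

Suppose the first conjunct fails at $d_{00}$. All forward paths from $d_{00}$ are then finite and avoid defective elements. Let $e$ lie on such a path, and let $g$ and $g'$ be the ends of an $EN$-path and an $NE$-path from $e$. By (L5), $g$ has a $G$-successor, and this is $e$ because $e$ is not defective. Hence a $GNE$-path leads from $g$ to $g'$. Since $g$ is not defective, $g=g'$.

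Choose a maximal $E$-path $d_{00},\dots,d_{m0}$ and a maximal $N$-path $d_{00},\dots,d_{0n}$. Inductively, let $d_{i+1,j+1}$ be the common $N$-successor of $d_{i+1,j}$ and $E$-successor of $d_{i,j+1}$. The induction goes through because, by (L3), $d_{ij}$ has an $E$-successor exactly when $i<m$, and an $N$-successor exactly when $j<n$. By (L1), (L2) and (L4), the tiles of the $d_{ij}$ form a rectangle tiling, a contradiction.

2\. Take a tiled rectangle. Let $E$ and $N$ be the steps to the right and upwards, and let $G$ lead from $(i+1,j+1)$ to $(i,j)$. Then $\mathit{Err}$ is empty under every valuation. If $C$ held everywhere, an infinite forward path would start at $(0,0)$, which is impossible. □

The cycles of $\Phi(C)$ are not guarded. The next lemma shows that one number restriction can replace them.

**Lemma 3.4 (Guarding)** *From an $\mathcal{ALC}$-concept $C$ with free names one can compute a guarded $\mathcal{ALCN}$-terminology $\Gamma(C)$ in which the free names are defined. Its only number restriction is $(\le1\,L)$, for a new role $L$, and:*

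1. *If $C$ is enforceable on every interpretation, $\Gamma(C)$ is strongly total.*
2. *If $L$ is interpreted as the identity, $C$ holds everywhere in every fixpoint.*

*Proof.* Introduce a new free name $X_F$ for each subconcept $\exists P.F$. Replace $F$ by $X_F$ under the quantifier, and add a conjunct stating that $X_F$ is equivalent to the rewritten $F$. This yields a Boolean combination $C'$ of concept names and of concepts $\exists P.X$ with $X$ free. The valuations enforcing $C'$ are the unique extensions of those enforcing $C$. Let $\Gamma(C)$ consist of
$$X\doteq(\le1\,L)\sqcap\exists L.X\quad(X\text{ free}),\qquad Z\doteq(\le1\,L)\sqcap\neg C'\sqcap\neg\exists L.Z.$$
It is guarded, with $Z$ last in the order. If $L$ is the identity, these equations become those of $\Phi(C')$, which proves 2.

For 1, let $\mathcal J$ be a base interpretation. Let $\pi(d)$ be the $L$-successor of $d$, when $d$ has exactly one. Choose a representative on each cycle of $\pi$. Its *basin* is the set of elements from which iterating $\pi$ leads to it.

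Define an interpretation on the representatives. They keep their primitive names, and there is a $P$-edge from $r$ to $r'$ if $r$ has a $P$-successor in the basin of $r'$. Enforce $C'$ on this interpretation. In $\mathcal J$, let each free name $X$ be the union of the basins of the representatives in $X$. (If there are no cycles, all free names are empty.) The definitions of the free names now hold. By the form of $C'$, every representative satisfies $C'$ in $\mathcal J$.

The definition of $Z$ prescribes a value at $d$ if $d$ satisfies $C'$ or $\pi(d)$ is undefined. Otherwise it requires opposite values at $d$ and $\pi(d)$. The edges from $d$ to $\pi(d)$ of this second kind form a forest, since every cycle contains a representative. Each tree contains at most one element with a prescribed value, so a suitable 2-coloring gives $Z$. □

**Theorem 3.5 (Undecidability)** *No definitional semantics for $\mathcal{ALC}$-terminologies is decidable, and no definitional semantics for guarded $\mathcal{ALCN}$-terminologies is decidable. Totality is also undecidable in both classes.*

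*Proof.* The last claim follows by applying $\Phi$ and $\Gamma$ to the concepts of Lemma 3.3.

For the others, let $M$ be a deterministic Turing machine started on the empty tape. Let $C^+$ and $C^-$ be the concepts of Lemma 3.3 for its accepting and its rejecting state. With a new role $Q$ and a new free name $A$, put
$$C_M=(C^+\sqcup\forall Q.A)\sqcap(C^-\sqcup\forall Q.\neg A).$$
If $M$ does not accept, we can enforce $C^+$ and make $A$ empty. If $M$ accepts, it does not reject, so we can enforce $C^-$ and make $A$ full. Hence $\mathcal T_M=\Phi(C_M)$ is strongly total for every $M$.

Let $s$ be any selector for $\mathcal T_M$. Let $\mathcal J_0$ be the base interpretation with a single element $\ell$ and all names empty.

Suppose $M$ accepts. Take a finite interpretation on which $C^+$ is not enforceable, add $\ell$, and add a $Q$-edge from every old element to $\ell$. In every fixpoint some old element violates $C^+$, so $\ell$ is in $A$. Since $\mathcal J_0$ is a closed part of this interpretation, $\ell$ is in $A$ in $s(\mathcal J_0)$. Symmetrically, if $M$ rejects, $\ell$ is not in $A$ in $s(\mathcal J_0)$.

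Let $\mathcal A_M$ contain $A(a)$, the assertions $(\neg B)(a)$ for all primitive names $B$, and the assertions $(\forall P.\bot)(a)$ for all roles $P$ of $\mathcal T_M$. In every model of $\mathcal A_M$, the element $a$ has the type of $\ell$. So $\langle\mathcal T_M,\mathcal A_M\rangle$ has a selected model if and only if $\ell$ is in $A$ in $s(\mathcal J_0)$. A decidable semantics would thus give a recursive set containing all accepting machines and no rejecting machine. No such set exists.

For guarded $\mathcal{ALCN}$, use $\Gamma(C_M)$, which is strongly total by Lemma 3.4. Interpret $L$ as the identity in $\mathcal J_0$ and in the larger interpretations. In $\mathcal A_M$, replace $(\forall L.\bot)(a)$ by $L(a,a)$ and $(\le1\,L)(a)$. The argument is then the same. □

All terminologies used for the first two claims are strongly total, so the difficulty does not lie in recognizing totality. Both proofs of impossibility, in Theorems 3.1 and 3.5, use selected fixpoints only on finite closed parts. They remain valid if the semantics also selects on infinite interpretations, and if it is required to handle only strongly total terminologies.

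## 4. Decidability Result

Guarded $\mathcal{ALC}$ and guarded $\mathcal{ALCR}$ remain. In Subsection 4.1 we prove a fixpoint theorem for finite algebras. We use it to decide totality in Subsection 4.2, and to construct a decidable semantics in Subsection 4.3.

### 4.1 A fixpoint theorem for finite algebras

An *algebra* is a finite nonempty set $S$ with a family of operations. A *polynomial* is an operation built from these, from variables, and from elements of $S$ as constants. A *liar* is a unary polynomial that takes exactly two values and exchanges them. A *merge* is a ternary polynomial $m$ such that $m(x,x,x)=x$ and $m(x,y,z)$ depends only on the set $\{x,y,z\}$. An example is $x\cup y\cup z$.

We shall prove that an algebra with a merge and no liar can solve all its fixpoint equations. We first need two lemmas on finite posets.

A *mean* on a poset is a monotone, commutative, idempotent binary operation. A poset is *acyclic* if it is nonempty and its order complex has the rational homology of a point. We use two standard facts (see Baclawski & Björner, 1979).

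- Monotone maps $g\le h$ induce the same map in homology.
- Let $\mu(B)=\sum_\sigma(-1)^{|\sigma|}$, summed over all chains $\sigma$ of $B$, including the empty one. If $f$ is an automorphism of an acyclic poset $B$, and $B^f$ is its set of fixed points, then $\mu(B^f)=0$. This is the Hopf trace formula.

The first lemma is a special case of a theorem of Larose and Zádori (2004). We include a short proof.

**Lemma 4.1 (Acyclicity)** *A finite nonempty connected poset $B$ with a mean $\circ$ is acyclic.*

*Proof.* We use induction on $|B|$, the case $|B|=1$ being clear. Take a covering pair $u<v$. Then $c=u\circ v$ is $u$ or $v$, so $h(y)=y\circ c$ identifies $u$ and $v$. An idempotent power $e$ of $h$ retracts $B$ onto a smaller connected poset, with mean $e(y\circ z)$. This poset is acyclic, so $h$ acts nilpotently on reduced homology.

Suppose $k\ge1$ is least with $H_k(B)\ne0$. By the Künneth formula, the diagonal $B\to B\times B$ induces on $H_k$ the sum of the maps induced by $y\mapsto(y,c)$ and $y\mapsto(c,y)$. Composing with the mean gives $\mathrm{id}=2h_*$ on $H_k(B)$. This contradicts nilpotence. □

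**Lemma 4.2 (Synchronization)** *Let $f$ be an automorphism of a finite nonempty connected poset $B$ with a mean $\circ$. Then $f$ has a fixed point $x$ such that some composition of the maps $f$ and $y\mapsto y\circ x$ is constant with value $x$.*

*Proof.* Consider the finitely many means $y\circ_i z=f^{-i}(f^i(y)\circ f^i(z))$. A *$v$-word* is a possibly empty composition of maps $y\mapsto y\circ_i v$. It is monotone and fixes $v$. We say that $v$ *attracts* $y$ if some $v$-word maps $y$ to $v$. This relation is invariant under $f$, and it has two further properties.

(a) If $v$ attracts $u$, and $u\le z\le v$ or $u\ge z\ge v$, then $v$ attracts $z$. This follows from monotonicity.

(b) If $u\le z\le v$, $z$ attracts $u$, and $v$ attracts $z$, then $v$ attracts $u$. Indeed, take a $z$-word mapping $u$ to $z$. The $v$-word with the same indices maps $u$ into $[z,v]$, and (a) applies.

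For $x\in B^f$ define three $f$-invariant sets:
$$\begin{aligned}
\mathit{Low}(x)&=\{y<x\mid x\text{ does not attract }y\},\\
\mathit{Up}(x)&=\{y>x\mid x\text{ does not attract }y\},\\
\mathit{Att}(x)&=\{v>x\mid v\text{ attracts }x\}.
\end{aligned}$$

*Step 1: each of $\mathit{Low}(x)$ and $\mathit{Up}(x)$ is empty or acyclic.* Let $y\in\mathit{Low}(x)$ and $z\le x$. Then $x$ does not attract $y\circ_i x$, and $y\circ_i z\le y\circ_i x\le x$. By (a), $y\circ_i z\in\mathit{Low}(x)$. Dually,
$$y\in\mathit{Up}(x)\text{ and }z\ge x\quad\text{imply}\quad y\circ_i z\in\mathit{Up}(x).\tag{1}$$
Thus $\mathit{Low}(x)$ has a mean. It is connected, because any two of its elements $y,y'$ are joined within it by
$$y\le y\circ x\ge y\circ y'\le x\circ y'\ge y'.$$
Lemma 4.1 applies, and the case of $\mathit{Up}(x)$ is dual.

*Step 2: if $\mathit{Up}(x)$ is nonempty, then $\mathit{Att}(x)$ is acyclic.* For $v\ge x$, let $w_v$ be the $v$-word that runs $|B|$ times through all indices in a fixed order. Put $\omega(v)=w_v(x)$. The map $\omega$ is monotone, and $x\le\omega(v)\le v$.

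On $[x,v]$, each map $y\mapsto y\circ_i v$ can only increase its argument. So $\omega(v)$ is fixed by all these maps, and every $v$-word sends $x$ to an element at most $\omega(v)$. Therefore $v$ attracts $x$ if and only if $\omega(v)=v$.

Let $r$ be an idempotent power of $\omega$. Since $\omega(v)\le v$, the values of $r$ are fixed by $\omega$. By (1), $\omega$ maps $\mathit{Up}(x)$ into itself. Hence $r$ maps $\mathit{Up}(x)$ into $\mathit{Att}(x)$, which is therefore nonempty.

Fix $t\in\mathit{Up}(x)$. By (1), $\kappa(v)=w_v(t)$ is a monotone map from $\mathit{Att}(x)$ to $\mathit{Up}(x)$. We have $\kappa(v)\ge w_v(x)=v$, so $r\kappa(v)\ge v$. In homology, the identity of $\mathit{Att}(x)$ thus factors through the acyclic poset $\mathit{Up}(x)$. This proves Step 2.

*Step 3: every chain $x_0<\dots<x_k$ in $B^f$ has exactly one element $x_j$ whose predecessors all lie in $\mathit{Low}(x_j)$ and whose successors all lie in $\mathit{Att}(x_j)$.* If there were two, the larger would both attract and not attract the smaller. For existence, take the largest $j$ such that $j=0$ or $x_j$ does not attract $x_{j-1}$. Property (a) gives the condition on predecessors, and (b) gives the condition on successors.

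Counting chains according to this element yields
$$0=\mu(B^f)=1-\sum_{x\in B^f}\mu\big(\mathit{Low}(x)^f\big)\,\mu\big(\mathit{Att}(x)^f\big).$$
For some $x$, both factors are nonzero. By Steps 1 and 2 and the trace formula, $\mathit{Low}(x)$ and $\mathit{Up}(x)$ are then empty. So $x$ attracts every element comparable with it.

Let $y\neq x$, and take a shortest path from $x$ to $y$ in the comparability graph. An $x$-word that sends the second vertex of this path to $x$ moves $y$ closer to $x$. By induction, $x$ attracts every element. Sending the elements to $x$ one after another, we obtain a constant $x$-word. Since $f(x)=x$ and $f^{-1}$ is a power of $f$, this word is a composition of the required kind. □

Recall that a *congruence* is an equivalence relation preserved by all operations. A preorder preserved by all unary polynomials is preserved by all polynomials, as one sees by changing one argument at a time.

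**Theorem 4.3 (Liar)** *Let $S$ be an algebra with a merge. If some unary polynomial $f$ has no fixed point, then $S$ has a liar.*

*Proof.* We use induction on $|S|$. Let $m$ be the merge, and put $x\circ y=m(x,x,y)$. This operation is commutative and idempotent.

Suppose some unary polynomial $g$ has no fixed point and is not bijective. Let $e$ be an idempotent power of $g$. Equip the smaller set $e(S)$ with the restrictions of all operations $eq$, where $q$ is a polynomial. This algebra has the merge $em$, and $g$ acts on it without a fixed point. It therefore has a liar $p$, and $pe$ is a liar of $S$. So we may assume:

(∗) *Every unary polynomial without a fixed point is bijective.*

Let $\theta$ be a maximal proper congruence, and put $B=S/\theta$. Then $|B|\ge2$, and $B$ has only the two trivial congruences.

*Case 1: the polynomials of $B$ preserve a partial order other than equality.* The connected components of this order form a congruence, so the order is connected. The operation $\circ$ induces a mean, and $f$ induces an automorphism. Let the $\theta$-class $K$ be the fixed point given by Lemma 4.2.

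With the polynomials that preserve it, $K$ is a smaller algebra. It has the merge $m$, and $f$ acts on it without a fixed point. By induction, a polynomial $p$ maps $K$ onto a pair $\{a,b\}\subseteq K$ and exchanges $a$ and $b$.

Call $c,d\in K$ *separated* if some unary polynomial $r$ satisfies $r(K)\subseteq\{a,b\}$ and $r(c)\neq r(d)$. Thus $a$ and $b$ are separated. If $r$ separates $c$ and $d$, then:

- the polynomial $rf^{-1}$ separates $f(c)$ and $f(d)$;
- the value $r(c\circ d)$ differs from $r(c\circ c)$ or from $r(d\circ d)$, so one of the maps $y\mapsto y\circ c$ and $y\mapsto y\circ d$ sends $c,d$ to a separated pair.

Both of the latter maps induce $y\mapsto y\circ K$ on $B$. We can therefore lift the constant composition of Lemma 4.2, one map at a time, to a polynomial $q$ such that $q(S)\subseteq K$ and $q(a),q(b)$ are separated by some $r$. Then $rq$ maps $S$ onto $\{a,b\}$ and permutes $\{a,b\}$. Either $rq$ or $prq$ is a liar.

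*Case 2: there is no such order.* For $u\ne v$ in $B$, consider the preorder generated by the pairs $(h(u),h(v))$, where $h$ ranges over the unary polynomials of $B$. Its symmetric part is a congruence and cannot be equality, so it is all of $B^2$. Hence:

(∗∗) *For $u\ne v$, every element of $B$ can be reached from every other by steps of the form $(h(u),h(v))$.*

Choose a nonconstant unary polynomial $g$ of $B$ whose image $N$ has least size, and take distinct $u,v\in N$. By (∗∗), some $h$ satisfies $gh(u)\ne gh(v)$. Then $ghg$ is nonconstant, so $gh$ permutes $N$. An idempotent power $e$ of $gh$ retracts $B$ onto $N$. By minimality, every unary polynomial that maps $N$ into $N$ is constant or bijective on $N$.

We claim that $|N|=2$. Put $m'=em$, and suppose $c,d,d'\in N$ are distinct. The map $y\mapsto m'(c,d,y)$ identifies $c$ and $d$, so it is constant on $N$. The same holds for $y\mapsto m'(c,d',y)$. Hence
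$$m'(c,c,d)=m'(c,d,d')=m'(c,c,d').$$
So $y\mapsto m'(c,c,y)$ is constant on $N$, which gives $m'(c,c,d)=c$. By symmetry $m'(d,d,c)=d$. The two values are equal, a contradiction. Thus $N=\{u,v\}$.

Apply $e$ to a sequence of steps from $v$ to $u$ given by (∗∗). Some step then has $eh(u)=v$ and $eh(v)=u$. Let $\nu$ be a polynomial of $S$ that induces $eh$. It has no fixed point, so it is bijective by (∗). Hence $B=\{u,v\}$, and the two classes have the same size.

Assume without loss of generality that $u\circ v=u$. For $c,d$ in the class $v$, the polynomial $y\mapsto\nu(m(y,c,d))$ exchanges the two classes. By (∗) it is bijective. It takes the same value at $c$ and at $d$, so $c=d$. Therefore $|S|=2$, and $f$ is a liar. □

**Corollary 4.4** *In an algebra $S$ with a merge and no liar, every finite system of equations $x_i=p_i(x_1,\dots,x_n)$, $1\le i\le n$, with polynomials $p_i$, has a solution.*

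*Proof.* Equip $S^n$ with all operations whose coordinates are polynomials of $S$ in the coordinates of the arguments. This algebra has a merge. If the system has no solution, Theorem 4.3 gives a liar $q$ of $S^n$, with values $a$ and $b$.

Change $a$ into $b$ one coordinate at a time. At some coordinate $j$, the value of $q$ changes from $b$ to $a$. In particular $a_j\ne b_j$. Then
$$y\mapsto q_j(b_1,\dots,b_{j-1},y,a_{j+1},\dots,a_n)$$
is a liar of $S$, a contradiction. □

A commutative idempotent binary operation would not suffice in place of a merge. In $\mathbb Z_3$ with the operations $(x+y)/2$ and $x+1$, every unary polynomial is constant or bijective. So there is no liar, although $x+1$ has no fixed point.

### 4.2 Totality and its complexity

Let $\mathcal T$ be a guarded $\mathcal{ALCR}$-terminology, and let $\mathcal E$ be the set of concepts $\exists R.C$ occurring in it. A *profile* is a subset of $\mathcal E$. A *label* is a set of primitive names.

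A label $\lambda$ and a profile $x$ determine a truth value for every concept occurring in $\mathcal T$. We read primitive names from $\lambda$ and members of $\mathcal E$ from $x$, and we replace defined names by their definitions. Guardedness ensures that this process terminates. We write $(\lambda,x)\models C$ if the value is true. For a nonempty set $\rho$ of role names, put
$$g_{\rho,\lambda}(x)=\{\exists R.C\in\mathcal E\mid\text{all conjuncts of }R\text{ are in }\rho,\text{ and }(\lambda,x)\models C\}.$$

In a base interpretation, let $\lambda(d)$ be the label of $d$, and let $\rho(d,e)$ be the set of role names linking $d$ to $e$. Consider the system
$$x_d=\bigcup_{e:\ \rho(d,e)\neq\emptyset}g_{\rho(d,e),\lambda(e)}(x_e).\tag{2}$$
Its solutions correspond exactly to the fixpoints of $\mathcal T$. A fixpoint gives the solution in which $x_d$ is the set of members of $\mathcal E$ true at $d$. Conversely, given a solution, put $d$ in a defined name $A$ when $(\lambda(d),x_d)\models A$. Structural induction shows that each concept $C$ of $\mathcal T$ holds at $d$ exactly when $(\lambda(d),x_d)\models C$, so all definitions hold.

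Call a set $U$ of profiles *safe* if it contains $\emptyset$, is closed under union and under all $g_{\rho,\lambda}$, and has no liar as an algebra with these operations.

**Theorem 4.5 (Characterization)** *A guarded $\mathcal{ALCR}$-terminology is total if and only if it has a safe set.*

*Proof.* "⇐" Union provides a merge. By Corollary 4.4, system (2) has a solution in $U$ for every finite base interpretation.

"⇒" By Theorem 3.2 there is a selector $s$. Let $U$ be the set of profiles occurring in the fixpoints $s(\mathcal J)$. It contains $\emptyset$, the profile of an element without successors.

Consider a term built from union, the $g_{\rho,\lambda}$, and constants in $U$. We construct an interpretation for it, and assign to each subterm occurrence $q$ a set $\mathit{Out}(q)$ of outgoing edges $(\rho,e)$.

- For a constant $c$, take a fresh copy of a finite base interpretation containing an element with selected profile $c$. Let $\mathit{Out}(c)$ be the outgoing edges of that element.
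- Put $\mathit{Out}(q\cup q')=\mathit{Out}(q)\cup\mathit{Out}(q')$.
- For $g_{\rho,\lambda}(q)$, create a fresh element $e$ with label $\lambda$ and outgoing edges $\mathit{Out}(q)$. Put $\mathit{Out}(g_{\rho,\lambda}(q))=\{(\rho,e)\}$.

Finally, add an element $d$ whose outgoing edges are those assigned to the whole term. Each target $e$ occurs with only one $\rho$ in all these sets, so no unintended role conjunctions arise. The copies used for constants are closed parts, and so they keep their selected profiles. By (2), the selected profile of $d$ is the value of the term. Hence $U$ is closed under the operations.

Suppose now that a term $p(z)$ defines a liar of $U$. Every occurrence of $z$ lies below some $g_{\rho,\lambda}$. Otherwise we would have $p(x)\supseteq x$ for all $x$, and $p$ could not exchange two profiles. Thus $\mathit{Out}(p)$ does not depend on $\mathit{Out}(z)$, and we may complete the construction by setting $\mathit{Out}(z)=\mathit{Out}(p)$.

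Take the selected fixpoint on the resulting interpretation, so that $x_d\in U$. By induction on subterms, the edges in $\mathit{Out}(q)$ contribute exactly $q(x_d)$ to the union in (2). Therefore $x_d=p(x_d)$. But a liar has no fixed point. □

**Theorem 4.6 (Complexity)** *Totality is NEXPTIME-complete for guarded $\mathcal{ALCR}$-terminologies and for guarded $\mathcal{ALC}$-terminologies.*

*Proof.* For the upper bound, guess $U$ and check that it contains $\emptyset$ and is closed. There are exponentially many profiles and operations.

The algebra $U$ has a liar if and only if there are $a\neq b$ such that, for every $c$, some polynomial exchanges $a$ and $b$ and maps $c$ into $\{a,b\}$. Indeed, composing such polynomials moves all elements into $\{a,b\}$, and one further exchange corrects the result if necessary. For given $a,b,c$, the condition says that the subalgebra of $U^3$ generated by $(a,b,c)$ and the triples $(u,u,u)$ contains $(b,a,a)$ or $(b,a,b)$. All this can be checked in exponential time.

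For the lower bound we use the following NEXPTIME-complete problem (see Papadimitriou, 1994, Chapter 20). Given $\Theta,H,V,t_0$ and $k\ge2$ in binary, can the $k\times k$ square be tiled with $t_0$ at the origin?

Primitive names $B_j$ give each element a *position*, namely a pair of binary numbers. The following statements about an element are expressible by $\mathcal{ALC}$-concepts of polynomial size over these names.

- $\mathit{Exit}$: some $P$-successor has a different position.
- $\mathit{Org}$: all $Q$-successors are at the origin.
- $\mathit{Hor}$: the element's position and its right neighbor are in the square, all $Q$-successors are at the former, and all $Q'$-successors are at the latter.
- $\mathit{Ver}$: the same for the upper neighbor.

Let $\mathit{Bad}$ be the disjunction of the concepts

- $\mathit{Org}\sqcap\exists Q.A_t$, for $t\ne t_0$;
- $\mathit{Hor}\sqcap\exists Q.A_t\sqcap\exists Q'.A_{t'}$, for $(t,t')\notin H$;
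- $\mathit{Ver}\sqcap\exists Q.A_t\sqcap\exists Q'.A_{t'}$, for $(t,t')\notin V$.

The guarded terminology is
$$W\doteq\mathit{Exit}\sqcup\exists P.\neg\big(W\sqcup\textstyle\bigsqcup_tA_t\big),\qquad A_t\doteq\neg W\sqcap\exists P.A_t\quad(t\in\Theta),\qquad Z\doteq\mathit{Bad}\sqcap\neg\exists L.Z.$$

Suppose a tiling exists, and extend it arbitrarily to positions outside the square. In any base interpretation, define won and lost elements inductively. An element is *won* if it satisfies $\mathit{Exit}$ or has a lost $P$-successor. It is *lost* if it violates $\mathit{Exit}$ and all its $P$-successors are won. No element is both. Call the remaining elements *drawn*. An element that is not won is drawn exactly when it has a drawn $P$-successor, and this successor has the same position.

Let $W$ be the set of won elements, and let $A_t$ be the set of drawn elements whose position carries $t$. Then $\mathit{Bad}$ is empty, and with $Z$ empty we have a fixpoint.

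Conversely, suppose the terminology is total. For each position $p$ of the square, take an element $\ell_p$ at position $p$ whose only edge is a $P$-loop. For each right or upper neighbor $p'$ of $p$, add a checking element at position $p$. It has an $L$-loop, a $Q$-edge to $\ell_p$, and a $Q'$-edge to $\ell_{p'}$.

In a fixpoint, the definition of $W$ forces each $\ell_p$ into some $A_t$. The definition of $Z$ makes $\mathit{Bad}$ false at each checking element. Choosing one such $t$ for each $p$ gives a tiling. □

### 4.3 A decidable semantics

A safe set lets us extend a partial selection without ever revising it. We use this freedom to make the selected models represent all finite models whose profiles lie in the safe set.

**Theorem 4.7 (Decidability)** *Guarded $\mathcal{ALCR}$-terminologies, and hence guarded $\mathcal{ALC}$-terminologies, have a decidable definitional semantics over finite interpretations. The selected fixpoint is computable from the terminology and the base interpretation.*

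*Proof.* Given a total $\mathcal T$, find a safe set $U=\{u_0,\dots,u_{k-1}\}$ by exhaustive search. Fix an effective enumeration of types. Call two elements *twins* if they have the same label and the same outgoing edges. By (2), twins have the same profile in every fixpoint.

We assign profiles in $U$ to the strongly connected components of a finite $\mathcal J$, treating each component $K$ after all others reachable from it.

1. Propose for each $d\in K$ the profile $u_i$, where $i$ is the number of twins of $d$ in $K$, including $d$, modulo $k$. If this proposal solves the equations (2) for $K$, adopt it.
2. Otherwise, use one unknown for each type occurring in $K$. Adopt the lexicographically least solution in $U$ of the resulting equations.

By induction, the profiles assigned below $K$ depend only on types. Hence elements of $K$ with the same type give the same equation in step 2, and Corollary 4.4 provides a solution. Both steps depend only on the closed part generated by $K$, and both commute with isomorphisms. We thus obtain a computable selector.

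Given an ABox $\mathcal A$, let $\Sigma$ be the knowledge base consisting of $\mathcal A$, the definitions of $\mathcal T$ read as pairs of inclusions, and the inclusion
$$\top\sqsubseteq\bigsqcup_{x\in U}\Big(\mathop{\sqcap}_{F\in x}F\ \sqcap\mathop{\sqcap}_{F\in\mathcal E\setminus x}\neg F\Big).$$
Buchheit et al. (1993, Section 3.2) prove that satisfiability of $\mathcal{ALCNR}$-knowledge bases under descriptive semantics is decidable, and that every satisfiable one has a finite model. It therefore suffices to show that $\langle\mathcal T,\mathcal A\rangle$ has a selected model if and only if $\Sigma$ has a finite model. Every selected model is a model of $\Sigma$.

Conversely, let $\mathcal I$ be a finite model of $\Sigma$. Replace each element $d$ by $n_d\ge1$ copies with the same concept names. Link two copies by a role exactly when their originals are so linked, and map each individual to the first copy of its element. This preserves all $\mathcal{ALCR}$-concepts, so the result $\mathcal I'$ is a model of $\Sigma$.

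Consider components and twins with respect to the names of $\mathcal T$. If a component $K$ of $\mathcal I$ contains a cycle, the copies of its elements form one component $K'$ of $\mathcal I'$. Each twin class of $K'$ consists of all copies of a twin class of $K$. Choose the numbers $n_d$ so that the size of each such class is congruent modulo $k$ to the index of its profile.

By induction on components, the selector returns the profiles of $\mathcal I'$. On a component with a cycle, it adopts the proposal. Every other component is a single element without a loop, whose profile is determined by (2). Hence $\mathcal I'$ is a selected model. □

Theorems 3.1, 3.2, 3.5 and 4.7 together establish the table of Section 1.

## 5. Relation to previous work

We first consider other semantics for cycles, and then the origins of our techniques.

### 5.1 Semantics for Cycles

Baader (1990) and Nebel (1991) compared descriptive and fixpoint semantics in languages without general complement. Schild (1994) and De Giacomo and Lenzerini (1997) obtained decidability for expressive languages through the $\mu$-calculus, under syntactic conditions that ensure monotonicity. The latter also cover number restrictions. Theorem 3.5 shows that, with number restrictions, this decidability cannot be extended to all total guarded terminologies by any local choice of fixpoints.

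At the other extreme, ten Cate, Conradie, Marx and Venema (2006) study terminologies with exactly one fixpoint on every base interpretation. There no choice has to be made.

For nonmonotone recursion, particular semantics have been analyzed. Dawar, Grädel and Kreutzer (2004) prove undecidability for modal logic with inflationary fixpoints. Di Stefano and Šimkus (2024) give a stable model semantics for terminologies. Bogaerts and Jakubowski (2021) and Oudshoorn, Ortiz and Šimkus (2026) study the related setting of recursive SHACL. Stable models need not exist or be unique, well-founded models may leave values undefined, and inflationary limits need not solve the original equations. Our lower bounds differ in that they quantify over all semantics that select a solution locally.

The term *total* follows Papadimitriou and Yannakakis (1997), who prove undecidability of totality for Datalog with negation. In description logics, strong totality is model conservativity over the empty TBox. For general inclusions this is known to be undecidable (Lutz, Walther, & Wolter, 2007; Konev, Lutz, Walther, & Wolter, 2013), so the last claim of Theorem 3.5 is close to known results. We know of no earlier decision procedure for totality of guarded terminologies with unrestricted complement.

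### 5.2 Proof Techniques

Using freely chosen concept names to expose defects in a grid is an idea from the work on conservativity just cited. Lemma 3.3 adapts it so that all defects are exposed by a single valuation. In Theorem 3.2, giving an element the successors of its representative follows the treatment of blocked variables by Buchheit et al. (1993).

The homological argument for means in Lemma 4.1 goes back to Eckmann (1954). The minimal images and the case distinction in Theorem 4.3 come from tame congruence theory (Hobby & McKenzie, 1988). The theorem of Larose and Zádori (2004), together with the trace formula, already gives fixed points when the whole algebra carries a compatible connected order. In general only a quotient is ordered, and a fixed class need not contain a fixed element. Lemma 4.2 overcomes this by finding a class onto which the whole quotient can be contracted. We have not found this lemma or Theorem 4.3 in the literature.

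Corollary 4.4 is similar in form to Roddy's (1994) theorem that the fixed point property of finite posets is preserved by products. It assumes a merge in place of an order.

## 6. Discussion

We have determined how far the decidability theorem for $\mathcal{ALCNR}$ extends to semantics that select fixpoints locally. Among the eight classes considered, it extends exactly to those with guarded cycles and no number restrictions. In the other classes, a designer who wants decidable reasoning must exclude some total terminologies, give up locality, or stop selecting a single two-valued solution.

The role of number restrictions can be seen in system (2). Without them, repeating a successor has no effect, and this provides the merge needed in Theorem 4.3. The restriction $(\le1\,L)$ detects repetition, and Lemma 3.4 uses it to simulate unguarded cycles.

Two limits of the positive results should be kept in mind. First, they concern finite interpretations. We do not know whether every total guarded $\mathcal{ALCR}$-terminology is strongly total. Second, the selector of Theorem 4.7 counts twins. It shows that the lower bound cannot be extended to guarded $\mathcal{ALCR}$, but we do not propose it for use in modeling. Whether every total guarded $\mathcal{ALC}$-terminology has a selector definable in the modal $\mu$-calculus remains open.
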